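# Exact sum-of-squares certificates over roots of unity below level $n/2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sum-of-squares hierarchy for optimizing a Hermitian quadratic form in $n$ variables that range over the $m$-th roots of unity. Al-Sulami, Fawzi and Sun proved that it is exact at level $\lfloor n/2\rfloor+1$ and asked whether this level can be lowered. We give two improvements. First, the hierarchy is exact for every Hermitian form at level $\lceil Cn/(\log m)^{1/6}\rceil$, where $C$ is an absolute constant. The factor $1/2$ is thus replaced by one that tends to zero as $m$ grows. Second, for every fixed $m$ it is exact at level $n/m+o(n)$ for all integer data with $o(n)$ bits per coefficient. Both proofs use a coherence criterion in place of chordal covers.

## 1 Introduction

Let $Q$ be an $n\times n$ Hermitian matrix and let $B_m=\{z\in\mathbb C:z^m=1\}$. We consider the problem

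$$\max\ z^*Qz\quad\text{s.t.}\quad z\in B_m^n. \tag{1}$$

For $m=2$ this is quadratic unconstrained binary optimization. Larger values of $m$ arise in MIMO detection and in the vector Potts model; see [1] and its references.

### 1.1 Contributions

We use the hierarchy of Al-Sulami, Fawzi and Sun [1]. Every function on $B_m^n$ has a unique expansion in the monomials $z^\alpha$, $\alpha\in\mathbb Z_m^n$.

**Definition 1** ([1]). Let $n_j(\alpha)=|\{i:\alpha_i=j\}|$ and
$$\mathcal M(k)=\{z^\alpha: n_j(\alpha)\le k\text{ for }1\le j\le m-1\}.$$
A function $f$ is a *$k$-sum-of-squares* if $f=\sum_j|g_j|^2$ on $B_m^n$, with each $g_j$ in the complex span of $\mathcal M(k)$.

Level $k$ of the hierarchy computes the least $t$ for which $t-z^*Qz$ is a $k$-sum-of-squares. The main theorem of [1] says that level $\lfloor n/2\rfloor+1$ always returns the value of (1). Its authors ask whether this is tight for $m\ge3$ [1, Section 6].

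**Arbitrary Hermitian forms.** Our main result makes no assumption on the entries of $Q$.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $n\ge1$ and $m\ge2$, every Hermitian form $f(z)=z^*Qz$ that is nonnegative on $B_m^n$ is a $k$-sum-of-squares for*
$$k=\left\lceil \frac{Cn}{(\log m)^{1/6}}\right\rceil .$$

So for every $\eta>0$, level $\lceil\eta n\rceil$ solves (1) exactly once $m$ exceeds a threshold that depends only on $\eta$.

**Every $m$, with bounded dynamic range.** The constant in Theorem 1 is large, so that theorem improves on [1] only for large $m$. Our second result is explicit and is useful from $m=3$ on. Call $f$ *$d$-local* if each of its monomials involves at most $d$ variables. For a nonzero $f\ge0$, let $\kappa(f)$ be the ratio of its largest value to its smallest *nonzero* value.

**Theorem 2.** *A nonzero, nonnegative, $d$-local function $f$ on $B_m^n$ is a $k$-sum-of-squares whenever*
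$$k\ \ge\ \frac nm+\sqrt{\frac n2\ln\bigl(2m\,\kappa(f)\bigr)}+d .$$

For fixed $m$ and integer entries of polynomial size, this makes (1) exact at level $n/m+O(\sqrt{n\log n})$ (Corollary 1). The leading term in Theorem 2 cannot be improved by more than a factor of two (Proposition 2).

### 1.2 Related work

For $m=2$, Fawzi, Saunderson and Parrilo [2] proved exactness at level $\lceil n/2\rceil$, matching the lower bound of Laurent [7]; see also Grigoriev [4]. Sakaue et al. [9] extended this to binary polynomials of higher degree. The upper bounds in [1, 2, 9] all come from chordal covers of a Cayley graph. To our knowledge, the bound of [1] was the best known for this hierarchy when $m\ge3$.

Slot and Laurent [11] bound the approximation error of the hierarchy on binary and $q$-ary cubes. Huang [5] bounds the exact order for general polynomial programs in terms of conditioning parameters, one of which is a gap in objective values. Those bounds are much larger than $n$.

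Our starting point is a theorem of Saunderson, Chandrasekaran, Parrilo and Willsky [10, Theorem 4.2]: a subspace of coherence below $1/2$ lies in the kernel of a correlation matrix. Lemma 1 is a weighted complex version of it, with essentially their proof. We also borrow three other devices:

- a logarithmic potential in the style of Forster [3];
- a Gaussian argument familiar from proofs of Grothendieck's inequality [6];
- products over the edges of disjoint cliques, as in Li and Li [8].

### 1.3 Paper organization

Section 2 contains two general lemmas. Section 3 proves Theorem 1. Section 4 proves Theorem 2, using only Lemma 1, and gives the lower bound. Section 5 lists what remains open.

### 1.4 Notations

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector and $e_i$ for the coordinate vectors. For $V\subseteq[n]$, $\mathbb R^V$ is the space of vectors supported on $V$, and $\square_V=\{v\in\mathbb R^V:\|v\|_\infty\le1\}$. Functions of a vector, such as $\sin\theta$ or $\theta^2$, act entrywise. A *Euclidean seminorm* is the square root of a positive semidefinite quadratic form. Unless stated otherwise, $C$ and $O(\cdot)$ denote absolute constants, which may change from line to line.

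## 2 Preliminaries

### 2.1 Certificates from peak functions

**Lemma 1.** *Let $f\ge0$ on $B_m^n$ and let $X=\{x:f(x)>0\}$. Suppose that for each $x\in X$ there is $g\in\operatorname{span}\mathcal M(k)$ that vanishes outside $X$, has $g(x)\neq0$, and satisfies*
$$\sum_{y\in X\setminus\{x\}}\frac{|g(y)|^2}{f(y)}\le\frac{|g(x)|^2}{f(x)}. \tag{2}$$
*Then $f$ is a $k$-sum-of-squares.*

*Proof.* Let $U\subseteq\mathbb C^X$ consist of the functions $g/\sqrt f$, where $g\in\operatorname{span}\mathcal M(k)$ vanishes outside $X$. Let $\Pi$ be the orthogonal projector onto $U$. By (2),
$$\Pi_{xx}=\max_{0\ne u\in U}|u(x)|^2/\|u\|_2^2\ge1/2.$$
Also $\sum_{y\ne x}|\Pi_{xy}|^2=\Pi_{xx}-\Pi_{xx}^2\le1/4$. Hence the map
$$\lambda\mapsto\Bigl(\Pi_{xx}^{-2}\bigl(1-\textstyle\sum_{y\ne x}|\Pi_{xy}|^2\lambda_y\bigr)\Bigr)_{x\in X}$$
sends $[0,4]^X$ into itself. By Brouwer's theorem it has a fixed point, which satisfies $\sum_y\lambda_y|\Pi_{xy}|^2=1$ for all $x$. The functions $g_y=\sqrt{\lambda_yf}\cdot\Pi e_y$, extended by zero, lie in $\operatorname{span}\mathcal M(k)$, and $\sum_y|g_y|^2=f$. ∎

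### 2.2 Splitting a family of vectors

The next lemma splits a family of vectors into a negligible part, a few exceptions, and a part that can be signed so that positive combinations do not cancel.

**Lemma 2.** *Let $r_1,\dots,r_N$ be vectors, $\|\cdot\|$ a Euclidean seminorm, $\tau>0$ and $0<\gamma<1$. There are disjoint sets $Z,P\subseteq[N]$ covering all but at most $\gamma N$ indices, and signs $\sigma_i$ for $i\in P$, such that*
$$\Bigl\|\sum_{i\in Z}t_ir_i\Bigr\|^2\le\tau\quad(|t_i|\le1),\qquad \Bigl\|\sum_{i\in P}t_i\sigma_ir_i\Bigr\|\ge\frac{\gamma\sqrt\tau}{6N}\sum_{i\in P}t_i\quad(t_i\ge0).$$

*Proof.* If the seminorm is zero, take $Z=[N]$. Otherwise pass to the quotient by its kernel, which is a Euclidean space.

Put $b=\tau/(2N^2)$. Choose $Y\succeq0$ of trace one maximizing $\sum_i\log(b+\mu_i)$, where $\mu_i=r_i^TYr_i$. For a unit vector $v$, differentiating from $Y$ towards $vv^T$ gives
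$$\sum_i\frac{\langle v,r_i\rangle^2}{b+\mu_i}\le\sum_i\frac{\mu_i}{b+\mu_i}\le N.$$
Let $Z=\{i:\mu_i\le b\}$. By Cauchy–Schwarz, $(\sum_{i\in Z}|\langle v,r_i\rangle|)^2\le2bN^2=\tau$. This proves the first inequality.

Let $\xi$ be a centered Gaussian vector with covariance $Y$. Then $\Pr(\|\xi\|>2)\le1/4$. For $i\notin Z$ we have $\Pr(|\langle\xi,r_i\rangle|<\gamma\sqrt b/2)\le\gamma/2$. By Markov's inequality, there is an outcome with $\|\xi\|\le2$ in which this last event occurs for at most $\gamma N$ indices outside $Z$. Let $P$ be the other indices outside $Z$, and let $\sigma_i=\operatorname{sign}\langle\xi,r_i\rangle$. Pairing with $\xi/2$ proves the second inequality. ∎

## 3 The hierarchy for arbitrary Hermitian forms

Throughout this section, $a$ is an integer larger than a suitable absolute constant, and
$$\Gamma=2^a,\qquad K=\Gamma^a,\qquad \varepsilon=K^{-5a^4},\qquad m\ge\varepsilon^{-5}=2^{25a^6}.$$
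In particular, $\Gamma$ exceeds each fixed polynomial in $a$ that occurs below.

**Proposition 1.** *Let $f(z)=z^*Qz$ be nonnegative on $B_m^n$, with $f(\mathbf 1)=1$. There is $g\in\operatorname{span}\mathcal M(\lceil Cn/a\rceil)$ such that*

1. *$f(y)\ge1/2$ whenever $g(y)\ne0$;*
2. *$g$ is within $\ell^2$ distance $1/4$ of the indicator function of the point $\mathbf 1$.*

*Proof of Theorem 1.* Take $a=\lfloor(\frac1{25}\log_2m)^{1/6}\rfloor$. The values of $m$ for which $a$ is too small are covered by enlarging $C$, because $f=(\sqrt f)^2$ is always an $n$-sum-of-squares.

Otherwise let $f(x)>0$, and apply Proposition 1 to the Hermitian form $f(x_1z_1,\dots,x_nz_n)/f(x)$. For this form, the left side of (2) at $\mathbf 1$ is at most $1/8$ and the right side is at least $9/16$. Undoing the change of variables preserves $\operatorname{span}\mathcal M(k)$. Lemma 1 now applies. ∎

The function $g$ will be a signed combination of distributions of small random moves away from $\mathbf 1$. Each move rotates the two ends of a graph edge by opposite angles. Such a move leaves $z^\alpha$ unchanged when the two exponents agree, and this lets us remove the monomials with many equal exponents. The main task is to choose the directions and sizes of the moves so that $f$ stays large.

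### 3.1 The form near a point

Let $H=Q-\operatorname{diag}(\operatorname{Re}Q\mathbf 1)=R+\mathrm iJ$, with $R$ real symmetric and $J$ real antisymmetric. Then $R\mathbf 1=0$, and $f(z)=1+z^*Hz$ when all $|z_i|=1$. Put
$$q(v)=v^TRv,\qquad \beta(V)=\max_{v\in\square_V}|q(v)|.$$
For $\theta\in\mathbb R^n$ write $F(\theta)=f(e^{\mathrm i\theta})$, $s=\sin\theta$, $\rho=\mathbf 1-\cos\theta$ and $u=e^{\mathrm i\theta}-\mathbf 1=-\rho+\mathrm is$. Then
$$F(\theta)=1+2s^TJ\mathbf 1+u^*Hu=1+q(s)+q(\rho)+2s^TJ(\mathbf 1-\rho). \tag{3}$$
We know that $F\ge0$ on the grid $\frac{2\pi}m\mathbb Z^n$.

**Lemma 3.** *Let $\nu\ge\max\{\beta(V),1\}$. For $v,v'\in\square_V$, both $|v^THv'|$ and $|v^TJ\mathbf 1|$ are at most $C\nu$. On $\mathbb R^V$, the function $F$ is $C\nu$-Lipschitz for $\|\cdot\|_\infty$ and satisfies $-C\nu/m\le F\le C\nu$.*

*Proof.* Polarization gives $|v^TRv'|\le2\nu$. At a grid point $\theta\in\mathbb R^V$, the inequalities $F(\pm\theta)\ge0$ give $|2s^TJ\cos\theta|\le6\nu$.

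Since $J_{ii}=0$, the expression $s^TJ\cos\theta$ is affine in each pair $(\cos\theta_i,\sin\theta_i)$. So the bound persists when the pairs with $i\in V$ range over the regular $m$-gon, which contains $[-\frac12,\frac12]^2$. Hence $|v^TJ(\mathbf 1_{[n]\setminus V}\pm v'/2)|\le6\nu$. This bounds $v^TJv'$ and $v^TJ\mathbf 1$.

The upper bound and the Lipschitz bound follow from (3). The lower bound follows by rounding to the grid. ∎

**Lemma 4.** *Let $\nu\ge\max\{\beta(V),\varepsilon^{-3}\}$.*

*(i) For $v\in\square_V$, $|v^TJ\mathbf 1|\le C\varepsilon^{3/2}\nu$.*

*(ii) There is a Euclidean seminorm on $\mathbb R^V$ with $\|v\|^2=q(v)+O(\varepsilon\nu)$ for $v\in\square_V$.*

*(iii) Let $V'\subseteq V$ and $\max\{\beta(V'),\varepsilon^3\nu\}\le\nu'\le\nu$. Then $|v^THv'|\le C\sqrt{\nu\nu'}$ for $v\in\square_V$ and $v'\in\square_{V'}$.*

*(iv) Let $\theta\in\mathbb R^V$ and $\|\theta\|_\infty\le\delta\le1$. Then*
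$$F(\theta)\ge\|\theta\|^2-C(\delta^3+\varepsilon)\nu. \tag{4}$$
*If moreover $\|\theta\|^2\le\delta^6\nu$ and $\varepsilon\le\delta^8$, then*
$$F(\theta)\ge\tfrac14\|\theta^2\|^2-C\delta^5\nu. \tag{5}$$

*Proof.* We use throughout that $1\le\varepsilon^3\nu$ and that $F\ge-C\varepsilon^3\nu$ on $\mathbb R^V$.

(i) Take $t=\pm\varepsilon^{3/2}$ in $F(tv)=1+2t\,v^TJ\mathbf 1+O(t^2\nu)$.

(ii) Take $t^4=\varepsilon^3$ in $F(tv)+F(-tv)=2+2t^2q(v)+O(t^4\nu)$. This gives $q\ge-C\varepsilon^{3/2}\nu$ on $\square_V$.

Let $R_V$ be the principal submatrix of $R$ on $V$. Let $G$ be the maximum of $|\langle R_V,X\rangle|$ over all $X\succeq0$ with diagonal entries at most one. Write such an $X$ as $\Delta Y\Delta$, where $Y$ is a correlation matrix and $\Delta$ is diagonal with entries in $[0,1]$. A centered Gaussian vector $\xi$ with covariance $Y$ satisfies
$$\mathbb E\,\sin(\sqrt t\,\xi_i)\sin(\sqrt t\,\xi_j)=e^{-t}\sinh(tY_{ij}).$$
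Entrywise powers of $Y$ are correlation matrices, so expanding $\sinh$ gives
$$\bigl|e^t\,\mathbb E\,q\bigl(\Delta\sin(\sqrt t\,\xi)\bigr)-t\langle R_V,X\rangle\bigr|\le(\sinh t-t)\,G.$$
With $t=1$ we get $G\le4\nu$. With $t=\sqrt\varepsilon$ we then get $\langle R_V,X\rangle\ge-C\varepsilon\nu$. By semidefinite duality there is a diagonal $\Lambda\succeq0$ with $R_V+\Lambda\succeq0$ and $\operatorname{tr}\Lambda\le C\varepsilon\nu$. Set $\|v\|^2=v^T(R_V+\Lambda)v$.

(iii) By Lemma 3 for $V'$, we may assume that $v$ is supported on $V\setminus V'$. Let $t=\sqrt{\nu'/\nu}\ge\varepsilon^{3/2}$. Let $\theta'\in\mathbb R^{V'}$, with associated vectors $s'$ and $\rho'$. By (3),
$$F(tv+\theta')=F(tv)+F(\theta')-1+2t\,(v^TRs'-v^TJ\rho')+O(t^2\nu).$$
The left side is at least $-C\nu'$. We have $F(tv)\le C\nu'$ by (i), and $F(\theta')\le C\nu'$ by Lemma 3. Changing the signs of $v$ and $\theta'$ independently, we obtain
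$$|v^TRs'|+|v^TJ\rho'|\le C\nu'/t=C\sqrt{\nu\nu'}.$$
Every $v'\in\square_{V'}$ has the form $s'$, and is also a difference of two vectors of the form $\rho'$. This proves (iii).

(iv) By (3), (i) and (ii),
$$F(\theta)=\|s\|^2+\|\rho\|^2-\theta^TJ\theta^2+O\bigl((\delta^5+\varepsilon)\nu\bigr). \tag{6}$$
Since $\|v\|\le C\sqrt\nu\,\|v\|_\infty$, this implies (4).

Under the additional hypotheses, apply (6) to $\pm\delta\theta$. For these vectors, both $\|s\|$ and $\|\rho\|$ are $O(\delta^4\sqrt\nu)$. The lower bound on $F$ therefore gives $\delta^3|\theta^TJ\theta^2|\le C\delta^8\nu$. Substituting this into (6) for $\theta$, and using $\rho=\theta^2/2+O(\delta^4)$, gives (5). ∎

### 3.2 Sorting the variables by scale

Let $\nu_l=\varepsilon^{-3}\Gamma^l$ and $V_{-1}=\emptyset$. For $l\ge0$, let $V_l$ be a set of largest cardinality among the supersets of $V_{l-1}$ with $\beta(V_l)\le\nu_l$. Then $V_l=[n]$ for all large $l$.

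By averaging, there is $l_0\in[a]$ such that
$$\sum_{l\in\mathcal L}|V_{l+1}\setminus V_{l-1}|\le 2n/a,\qquad\text{where }\mathcal L=\{l_0,l_0+a,l_0+2a,\dots\}. \tag{7}$$
We call the elements of $\mathcal L$ *windows*. For a window $l$, put $S_l=V_{l+a-1}\setminus V_l$. Let $\|\cdot\|_l$ be the seminorm of Lemma 4 for $V=V_{l+a}$ and $\nu=\nu_{l+a}=K\nu_l$. Then
$$\|v\|_l^2\le2\nu_j\qquad(v\in\square_{V_j},\ l-1\le j\le l+a). \tag{8}$$

Windows with $S_l=\emptyset$ need no further treatment. For each other window, apply Lemma 2 to $(e_i)_{i\in S_l}$ with the seminorm $\|\cdot\|_l$, $\tau=\nu_l$ and $\gamma=1/a$. We obtain sets $Z_l,P_l$ and signs $\sigma_i$ with
$$\Bigl\|\sum_{i\in P_l}t_i\sigma_ie_i\Bigr\|_l\ge\frac{\sqrt{\nu_l}}{6a|S_l|}\sum_{i\in P_l}t_i\qquad(t_i\ge0). \tag{9}$$
By (8) and the triangle inequality,
$$\beta(Z_l\cup V_l)\le6\nu_l+C\varepsilon K\nu_l\le\nu_{l+1}.$$
The maximality of $V_{l+1}$ now gives $|Z_l|\le|V_{l+1}\setminus V_l|$.

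Keep the indices in $V_{l_0-1}$ and in the sets $P_l$, and *discard* all others. By (7), at most $3n/a$ indices are discarded.

### 3.3 The moves

List the kept indices so that each $P_l$ is consecutive, and deal them cyclically into $\lceil n/a\rceil$ classes. Each class has at most $a$ elements. Form the graph in which every class is a clique.

Call a window *heavy* if $|P_l|>\lceil n/a\rceil$. There are at most $a-1$ heavy windows. Only in a heavy window can an edge have both ends in $P_l$.

**Directions.** Each edge $e=\{i,i'\}$ with $i<i'$ receives a direction $r_e=\pm(e_i-e_{i'})$ and a type. Edges inside $V_{l_0-1}$ have type 0 and either direction. The other edges are grouped into *stages*, at most four for each window $l$.

*Type 1.* This stage contains the edges from $P_l$ to $V_{l-1}$, and the edges inside $P_l$ whose ends have opposite signs. Choose $r_e$ so that $(r_e)_i=\sigma_i$ at each end $i\in P_l$.

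*Type 2.* At most $a|S_l|$ edges inside $P_l$ have ends of equal sign. If there are any, apply Lemma 2 to their vectors $e_i-e_{i'}$, with the seminorm $\|\cdot\|_l$, $\tau=K^{-12a}\nu_l$ and $\gamma=a^{-2}$. Delete the exceptional edges, of which there are at most $|S_l|/a$. The part $P$, directed by its signs, is the stage of type 2. Sums over this stage satisfy
$$\Bigl\|\sum_e t_er_e\Bigr\|_l\ge\frac{K^{-6a}\sqrt{\nu_l}}{6a^3|S_l|}\sum_et_e\qquad(t_e\ge0). \tag{10}$$

*Type 3.* Split the part $Z$ from the same application into two stages, according to the common sign of the two ends. Use $r_e=e_i-e_{i'}$ with $i<i'$. Sums over either stage satisfy
$$\Bigl\|\sum_et_er_e\Bigr\|_l^2\le K^{-12a}\nu_l\qquad(|t_e|\le1). \tag{11}$$

Types 2 and 3 occur only in heavy windows. Distinct stages of type 3 have disjoint vertex sets.

**Amplitudes.** Number the nonempty stages of type 2 by $1,2,\dots$ in order of decreasing window. Do the same for type 3, breaking ties arbitrarily. Let $j_1,j_2\in\{a^4+1,\dots,2a^4\}$ be integers to be chosen, and put $j_3=0$. The edges receive the following amplitudes.

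| Edges | Amplitude $\delta_e$ |
|---|---|
| type 0 | $\varepsilon^4$ |
| type 1 | $K^{-j_1}$ |
| stage number $i\le a-1$ of type 2 | $K^{-j_2-12ai}$ |
| stage number $i\le 2a-2$ of type 3 | $K^{-1-i}$ |

**Separating the types.** Put $w=24a^2$, and put $h(c,l)=K^{-2j_c}\nu_l$ for $c\in\{1,2,3\}$. A window $l$ *clashes* if there are a heavy window $l'$ and types $c\ne c'$ in $\{1,2,3\}$ with
$$K^{-3w}<h(c,l)/h(c',l')<K^{3w}.$$

Choose $j_1,j_2$ independently and uniformly. For given $l,l',c,c'$, these inequalities hold with probability at most $3w/a^4$. So each window clashes with probability $O(1/a)$. Fix a choice for which the sets $P_l$ of the clashing windows have total size $O(n/a)$. Discard those sets and all edges incident to them, and leave the remaining amplitudes unchanged.

Let $E$ be the final edge set. In total we have discarded $O(n/a)$ indices and deleted at most $n/a$ further edges.

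### 3.4 The form stays large

Call $D\subseteq E$ *admissible* if, for every window $l$, it contains either none or more than $|S_l|/a$ of the edges of each stage of that window.

**Lemma 5.** *Let $D$ be admissible and let $\theta=\sum_{e\in D}t_er_e$, with $t_e\in[\delta_e/2,\delta_e]$. Then $F(\theta)\ge1/2$.*

*Proof.* Write $\theta=\theta^{(0)}+\dots+\theta^{(3)}$ according to type. Call a stage, or a type $c\in\{1,2,3\}$, *active* if $D$ contains one of its edges. If no type is active, then $\theta=\theta^{(0)}$. In that case Lemma 3 gives
$$|F(\theta)-1|\le Ca\varepsilon^4\cdot K\varepsilon^{-3}\le1/2.$$

For an active type $c$, let $l_c$ be the highest window with an active stage of that type, and put $h_c=h(c,l_c)$. Then $\theta^{(c)}$ is supported on $V_{l_c+a}$, and $\|\theta^{(c)}\|_\infty\le aK^{-j_c}$. We first show that
$$F(\theta^{(c)})\ge K^{-w}h_c. \tag{12}$$
In each case we write $l=l_c$ and let $\delta$ be the largest active amplitude of type $c$. Thus $\|\theta^{(c)}\|_\infty\le a\delta$. We apply Lemma 4(iv) with $\nu=K\nu_l$ and with $a\delta$ in place of $\delta$.

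*Type 1.* By (9) and admissibility, the restriction of $\theta^{(1)}$ to $P_l$ has seminorm at least $\delta\sqrt{\nu_l}/(12a^2)$. The rest is supported on $V_{l-1}$, so by (8) its seminorm is at most $a\delta\sqrt{2\nu_l/\Gamma}$. Hence
$$\|\theta^{(1)}\|_l\ge\delta\sqrt{\nu_l}/(24a^2).$$
Since $K^{-2a^4}\le\delta\le K^{-a^4}$, inequality (4) gives $F(\theta^{(1)})\ge\delta^2\nu_l/K$. This implies (12).

*Type 2.* By (10), the first active stage contributes a vector of seminorm at least $\delta K^{-6a}\sqrt{\nu_l}/(12a^4)$. By (8), the later stages together contribute at most $a\delta K^{-12a}\sqrt{2K\nu_l}$, which is less than half of that. Since $K^{-2a^4-12a^2}\le\delta\le K^{-a^4}$, inequality (4) gives
$$F(\theta^{(2)})\ge\delta^2K^{-12a-1}\nu_l\ge K^{-w}h_2.$$

*Type 3.* Here $K^{-2a}\le\delta\le K^{-2}$. By (11) and Lemma 4(ii), every active stage, including those of lower windows, contributes a vector $v$ with $\|v\|_l^2\le2K^{-12a}\nu_l$. Therefore
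$$\|\theta^{(3)}\|_l^2\le8a^2K^{-12a}\nu_l\le(a\delta)^6K\nu_l,$$
and (5) applies.

Consider the edges of $D$ in the first active stage. They meet at least $|S_l|/a^3$ cliques. In each such clique, the smallest index $i$ incident to one of these edges has $\theta^{(3)}_i\ge\delta/2$. All vertices of the stage have the same sign $\sigma_i$. So by (9), the stage contributes to $(\theta^{(3)})^2$ a vector of seminorm at least $\delta^2\sqrt{\nu_l}/(24a^4)$.

The later stages are supported on other vertices. They contribute at most $(a\delta/K)^2\sqrt{2K\nu_l}$, again less than half. Now (5) gives
$$F(\theta^{(3)})\ge\frac{\delta^4\nu_l}{4(48a^4)^2}-Ca^5\delta^5K\nu_l\ge\frac{\delta^4\nu_l}{K}\ge K^{-w}h_3.$$
This completes the proof of (12).

*Combining the types.* Of any two active types, at least one has its window $l_c$ heavy, and no remaining window clashes. Let $c$ be the active type with the largest $h_c$. Then every other active type $c'$ has $h_{c'}\le K^{-3w}h_c$. If $L$ is the largest of the windows $l_{c'}$ over all active types, then also $h_c\ge K^{-4a^4}\nu_L$.

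Add the active types one at a time, starting with $c$. Telescoping gives
$$e^{\mathrm i(\theta-\theta^{(0)})}-\mathbf 1=\sum_{c'\text{ active}}u^{(c')},\qquad u^{(c)}=e^{\mathrm i\theta^{(c)}}-\mathbf 1.$$
Here $u^{(c')}$ is supported on $V_{l_{c'}+a}$, and $\|u^{(c')}\|_\infty\le aK^{-j_{c'}}$. Lemma 4(iii), applied to real and imaginary parts, yields
$$|(u^{(c')})^*Hu^{(c'')}|\le Ca^2K\bigl(\sqrt{h_{c'}h_{c''}}+\varepsilon\nu_L\bigr).$$
Use this in (3). Bound the term $s^TJ\mathbf 1$ by Lemma 4(i), and the effect of $\theta^{(0)}$ by Lemma 3. Since $\varepsilon\nu_L\le K^{-a^4}h_c$, we get
$$|F(\theta)-F(\theta^{(c)})|\le Ca^2K\bigl(K^{-3w/2}h_c+\varepsilon\nu_L\bigr)\le\tfrac12K^{-w}h_c.$$
By (12), $F(\theta)\ge\frac12K^{-w}h_c\ge\frac12K^{-w-4a^4}\varepsilon^{-3}\ge1$. ∎

### 3.5 The peak function

*Proof of Proposition 1.* Let the variables $t_e$, $e\in E$, be independent and uniform on $\frac{2\pi}m\mathbb Z\cap[\delta_e/2,\delta_e]$. Since $\delta_e\ge\varepsilon^4$ and $m\ge\varepsilon^{-5}$, each takes at least $M=2^{16a^3}$ values.

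For $D\subseteq E$, let $\mu_D$ be the probability mass function of the point $\exp(\mathrm i\sum_{e\in D}t_er_e)\in B_m^n$. In particular, $\mu_\emptyset$ is the indicator function of $\mathbf 1$. Write $l(T)$ for the window of a stage $T$, and define
$$p(D)=\prod_{j=1}^{\lfloor n/a\rfloor}\Bigl(1-\frac{|D|}j\Bigr)\prod_{\text{stages }T}\ \prod_{j=1}^{\lfloor|S_{l(T)}|/a\rfloor}\Bigl(1-\frac{|D\cap T|}j\Bigr),$$
$$g=\sum_{D\subseteq E}(-1)^{|D|}p(D)\,\mu_D.$$
As a polynomial in the indicator vector of $D$, the function $p$ has degree at most $5n/a$. Also $p(\emptyset)=1$.

*Values of $f$.* If $p(D)\ne0$, then $D$ is admissible. Lemma 5 gives $f(y)\ge1/2$ whenever $g(y)\neq0$.

*Concentration.* For an integer $d\ge1$ we have $|\prod_{j=1}^b(1-d/j)|=\binom{d-1}{b}\le2^d$. The stages are disjoint, so $|p(D)|\le4^{|D|}$. Since $|E|\le an/2$, it follows that $\sum_D|p(D)|\le5^{|E|}\le4^{an}$.

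If $D\ne\emptyset$ and $p(D)\ne0$, then $|D|>n/a$. So $D$ contains a matching with at least $n/(2a^2)$ edges. Given the other $t_e$, the random point determines $t_e$ for every edge of the matching. Therefore
$$\|\mu_D\|_2^2\le\max_y\mu_D(y)\le M^{-n/(2a^2)}=2^{-8an}.$$
It follows that $\|g-\mu_\emptyset\|_2\le4^{an}2^{-4an}\le1/4$.

*Monomials.* The coefficient of $z^\alpha$ in $g$ is
$$m^{-n}\sum_{D\subseteq E}(-1)^{|D|}p(D)\prod_{e\in D}\mathbb E\,e^{-\mathrm it_e\langle\alpha,r_e\rangle}.$$
Let $E_\alpha$ be the set of edges $\{i,i'\}\in E$ with $\alpha_i=\alpha_{i'}$. Their factors in the product equal one.

Suppose that $|E_\alpha|>\deg p$. For fixed $D\setminus E_\alpha$, the alternating sum of $p$ over the choices of $D\cap E_\alpha$ vanishes. So the coefficient is zero.

Any $N$ vertices in a union of $\lceil n/a\rceil$ cliques span at least $N-\lceil n/a\rceil$ edges. Allowing for the discarded indices and the deleted edges, we have
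$$|E_\alpha|\ge n_j(\alpha)-\lceil n/a\rceil-Cn/a\qquad\text{for every }j.$$
Hence a nonzero coefficient forces $n_j(\alpha)\le\lceil Cn/a\rceil$ for all $j$. ∎

## 4 The hierarchy for bounded dynamic range

When $\kappa(f)$ is moderate, a suitable peak function is $f$ times a Dirichlet kernel.

*Proof of Theorem 2.* Write $\kappa=\kappa(f)$ and $N=|\mathcal M(k-d)|$. For uniformly random $\alpha$, each $n_j(\alpha)$ is binomial with parameters $n$ and $1/m$. Hoeffding's inequality gives
$$1-\frac N{m^n}\le(m-1)\exp\Bigl(-\frac{2(k-d-n/m)^2}{n}\Bigr)\le\frac1{2\kappa}.$$
Since $\kappa\ge1$, this implies $\kappa(m^n-N)\le N$.

Let $f(x)>0$. Put $\phi(y)=\sum_{z^\alpha\in\mathcal M(k-d)}x^{-\alpha}y^\alpha$ and $g=f\phi$. Multiplication by a monomial of $f$ changes at most $d$ exponents, so $g\in\operatorname{span}\mathcal M(k)$. Clearly $g$ vanishes where $f$ does.

We have $\phi(x)=N$, and $\sum_y|\phi(y)|^2=m^nN$ by Parseval's identity. Hence
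$$\sum_{y\ne x}f(y)|\phi(y)|^2\le\kappa f(x)N(m^n-N)\le f(x)|\phi(x)|^2.$$
This is (2), and Lemma 1 applies. ∎

**Corollary 1.** *If the entries of $Q$ are Gaussian integers of modulus at most $U\ge1$, then the hierarchy for (1) is exact at level $n/m+O\bigl(\sqrt{mn\log(2nU)}\bigr)$.*

*Proof.* Let $t$ be the value of (1), and let $f=t-z^*Qz$. We may assume $f\neq0$. A nonzero value of $f$ is an algebraic integer of degree at most $2m$, and all its conjugates have modulus at most $2n^2U$. The product of its conjugates has modulus at least one. Hence $\kappa(f)\le(2n^2U)^{2m}$, and Theorem 2 applies with $d=2$. ∎

For comparison, we record what the binary lower bound implies here. We use the following result [4, 7]. For odd $N\ge3$, the function $(\sum_ix_i)^2-1$ on $\{-1,1\}^N$ is not a sum of squares of polynomials of degree less than $(N+1)/2$.

**Proposition 2.** *Let $m\ge3$ and $n\ge4$. There is a nonnegative Hermitian form $f$ on $B_m^n$ that is not a $k$-sum-of-squares for any $k<\lfloor n/2\rfloor/(m-1)$. It satisfies $\kappa(f)\le C_mn^2$, where $C_m$ depends only on $m$.*

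*Proof.* Let $\omega=e^{2\pi\mathrm i/m}$, and let $N$ be the largest odd integer below $n$. For $i\le N$ put
$$x_i=\frac{2z_i-(1+\omega)z_n}{1-\omega},\qquad \psi_i=\cos\frac\pi m-\operatorname{Re}\bigl(e^{-\pi\mathrm i/m}z_i\bar z_n\bigr).$$
On $B_m^n$ we have $\psi_i\ge0$. Equality holds exactly when $z_i\in\{z_n,\omega z_n\}$, and then $x_i=\pm z_n$.

Choose $A=A(m)$ so that every nonzero value of $A\psi_i$ is at least $2$, and set
$$f=\Bigl|\sum_ix_i\Bigr|^2-1+A\sum_i\psi_i.$$
On $B_m^n$ this is a nonnegative Hermitian form, and its nonzero values lie in $[1,C_mn^2]$.

Restrict a level-$k$ certificate to $z_i\in\{1,\omega\}$ for $i\le N$ and $z_i=1$ for $i>N$. Each monomial of $\mathcal M(k)$ involves at most $(m-1)k$ variables. We therefore obtain a certificate of that degree for $(\sum_ix_i)^2-1$. Hence $(m-1)k\ge(N+1)/2=\lfloor n/2\rfloor$. ∎

## 5 Conclusions

The level $\lfloor n/2\rfloor+1$ is not tight for quadratic optimization over roots of unity. For arbitrary Hermitian forms, the required fraction of $n$ tends to zero as $m$ grows. For every fixed $m\ge3$ and integer data with $o(n)$ bits per coefficient, the fraction is at most $1/m+o(1)$. These results concern the level of the hierarchy. The semidefinite programs at these levels still have exponential size.

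Three questions remain open.

1. For small $m$, such as $m=3$, can the factor $1/2$ be lowered with no assumption on $\kappa(f)$?
2. Does Theorem 1 extend to all $2$-local functions, as the bound of [1] does? Our proof uses the Hermitian structure through (3).
3. For arbitrary Hermitian forms, the optimal fraction lies between order $1/m$ and order $(\log m)^{-1/6}$. What is its true order?
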